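# The critical dimension of differential privacy with a finite-precision generator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gazeau, Miller and Palamidessi model a machine's uniform generator as an exact one whose draws are displaced, in an unknown and possibly correlated way, by at most $\delta$. Their privacy guarantee covers a bounded range of answers, and they suggest that drawing more values may help. We determine how far it can help. For $\delta\le10^{-6}$ and any number of draws, queries with values in $\mathbb R^m$ can be answered with pure differential privacy, and with an error independent of their range, if and only if
$$m<\alpha(\delta)=\frac1{2e\delta}-\frac12-\frac1{e\ln2}+O(\delta).$$
We give $\alpha(\delta)$ exactly. Below this critical dimension we find the optimal dependence of the error on the privacy level. We also show that the exponential tail of the Laplacian is unattainable: the best possible tail is $h^{m-\alpha}$. The lower bounds come from a sharp isoperimetric inequality on the cube, which forces the privacy loss to be bounded in $\ell_\alpha$ and not only in $\ell_\infty$.

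## 1 Introduction

The proof that a mechanism is differentially private [10] usually assumes an exact random generator. Gazeau, Miller and Palamidessi [11] weaken this assumption. In their model, a program that asks for $q$ uniform values $u\in[0,1]^q$ receives $n_0(u)$, and all we know about $n_0$ is that it is within $\delta$ of the identity. This one hypothesis covers rounding, non-uniformity and dependence between calls.

They prove that the Laplacian mechanism remains private if its result is rounded and truncated. Their error bound grows exponentially with the width of the truncation interval, so the range they protect is only logarithmic in $1/\delta$. As future work, they propose combining several draws. We ask whether more draws can make up for limited precision.

If the draws were known to be independent and exactly uniform on a grid, we could concatenate their digits. In this model, concatenation fails.

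**Example 1.1.** Generate a geometric noise $X$ by counting the draws below $1/2$ that precede the first draw above $1/2$. With an exact generator, $P[X=k]/P[X=k+1]=2$. Now fix $k$. Let $n_0$ move $u$ into the event $X=k$ whenever it can, and otherwise out of the event $X=k+1$ whenever it can. The two probabilities become $(1/2+\delta)^{k+1}$ and $(1/2-\delta)^{k+2}$. Their ratio exceeds $2e^{4\delta k}$, so the privacy level deteriorates as the range grows.

Thus rare events have unreliable probabilities. Pure differential privacy cannot do without rare events, since every output must be possible for every database, and the higher the dimension, the rarer the distant outputs must be.

We show that this conflict has an exact threshold (Theorem 3.1). For instance, take $\delta=2^{-24}$. An error independent of the range is then achievable in dimension $3\,085\,995$. In dimension $3\,085\,996$ it is impossible, at any privacy level and with any number of draws.

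### 1.1 Related work

Mironov [16] and Gazeau et al. [11] exhibited the leaks caused by finite precision. Later remedies, such as [1], start from perfect random bits. So does the work on randomness complexity [6, 12], which achieves an error independent of the range in every dimension. Our results concern the case where only a bound on the generator's error is trusted.

The closest work in that case is by Dodis, López-Alt, Mironov and Vadhan [8]. They answer real-valued queries of low sensitivity from a Santha–Vazirani source, with error polynomial in $1/\epsilon$. Our mechanism follows their principle of *consistent sampling*: adjacent databases should produce a given output from almost the same random values. Dodis and Yao [9] prove impossibility results for several classes of bit sources. The generators of [11] need not be Santha–Vazirani sources, since a rare prefix can determine the next bit. We know of no earlier lower bound for them that allows arbitrarily many draws, and of no earlier critical dimension of this kind.

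Our mechanism uses the secluded partitions of [17]. These were brought to differential privacy in [6], and [12] selects a cell according to its distance from the true answer. Random radii with priorities go back to Linial and Saks [15].

Isoperimetry for the maximum norm is studied in [3, 4, 5]. We use the standard method of level sets, Minkowski's inequality and induction on the dimension, as in [3]. The new ingredient is an inequality that involves two measures at once. Section 5.1 is a packing argument in the style of [13]. Section 5.2 adapts the classical argument that $\mathbb Z^m$ is $p$-parabolic for $p\ge m$ (see [14] for the continuous theory).

### 1.2 Plan of the paper

Section 2 fixes the notation. Section 3 describes the model and states the main theorem. Section 4 derives the constraints that the generator puts on every private mechanism, and Section 5 turns them into lower bounds. Section 6 gives the matching mechanism, and Section 7 concludes. The isoperimetric inequalities are proved in the appendix.

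## 2 Preliminaries and notation

### 2.1 Distances and neighborhoods

All distances $d$ are taken in the maximum norm, and $|A|$ is the Lebesgue measure of $A$. Throughout, $0<\delta\le10^{-6}$. For $A\subseteq[0,1]^q$, with complement $A^c$ in the cube, let
$$A^+=\{u\in[0,1]^q: d(u,A)\le\delta\},\qquad A^-=\{u\in[0,1]^q:d(u,A^c)>\delta\}.$$
The set $\{u:d(u,A)=\delta\}$ has no Lebesgue density point, so it is null. A measure on $[0,1]$ and its powers are denoted by the same letter.

### 2.2 The exponents

Define $\lambda,\kappa,\beta,\alpha$ by
$$\Big(\frac12+\delta\Big)^\lambda=\frac12,\qquad \kappa=\min_{0<t<1-2\delta}\frac{\ln t}{\ln(t+2\delta)},\qquad\beta=\kappa-1,\qquad\alpha=\frac1{\lambda\beta}.$$
From now on, $t$ is a minimizer and $s=t+2\delta$. Thus
$$t=s^\kappa,\qquad\text{and}\qquad z\le(z+2\delta)^\kappa\quad\text{for all }z\in[0,1].\tag{1}$$

Let $\varphi(z)=z\ln(1/z)$. The logarithm of the ratio defining $\kappa$ is $\int_t^{t+2\delta}dz/\varphi(z)$. We have $\varphi\le1/e$ everywhere, and $\varphi\ge1/e-2\delta^2$ within distance $\delta$ of $1/e$. Hence $2e\delta\le\ln\kappa\le2e\delta/(1-2e\delta^2)$. This gives the expansion of $\alpha$ in the abstract, and the estimates
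$$2.885\delta\le\lambda-1\le2.886\delta,\qquad5.436\delta\le\beta\le5.437\delta,\qquad\tfrac13\le s\le\tfrac25,\qquad\lambda\alpha<\alpha+0.54.$$

### 2.3 Two known results

**Theorem 2.1** ([17, Theorem 7.20], rescaled). For every $G>0$, there is a partition of $\mathbb R^m$ into axis-parallel cubes of side $G$ such that every closed ball of radius $G/(2m)$ meets at most $m+1$ cubes.

**Theorem 2.2** ([2]). For $1<p\le2$ and $f,g\in L^p$,
$$\Big\|\frac{f+g}2\Big\|_p^2+(p-1)\Big\|\frac{f-g}2\Big\|_p^2\le\frac{\|f\|_p^2+\|g\|_p^2}2.$$

## 3 Differential privacy with a biased generator

### 3.1 The model

**Definition 3.1 (Admissible generator).** Let $U$ be uniform on $[0,1]^q$. An admissible generator is a variable $U'=n_0(U)$, where $n_0:[0,1]^q\to[0,1]^q$ is measurable and $d(n_0(u),u)\le\delta$ for all $u$.

This is hypothesis (1) of [11], with the error measured on each draw. For every Borel set $A$, it implies
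$$|A^-|\le P[U'\in A]\le|A^+|.\tag{2}$$

A mechanism is a function $\mathcal K(D,u)$ of a database $D$ and of $u\in[0,1]^q$, Borel in $u$. It returns a point of $\mathbb R^m$ or an exception, which counts as an infinite error. The number $q$ is finite, and may depend on all the parameters.

**Definition 3.2 (Privacy and error).** The mechanism $\mathcal K$ is *robustly $\epsilon$-private* if
$$P[\mathcal K(D_1,U')\in S]\le e^\epsilon P[\mathcal K(D_2,U')\in S]$$
for all admissible $U'$, all adjacent databases $D_1\sim D_2$ and all Borel sets $S$.

Its *error* for a query $f$ is the least integer $r\ge1$ such that $P[d(\mathcal K(D,U'),f(D))\le r]\ge1/2$ for all $D$ and all admissible $U'$. Its *tail* at $h$ is the supremum of $P[d(\mathcal K(D,U'),f(D))\ge h]$ over the same $D$ and $U'$.

Note that the generator is the same for the two databases.

### 3.2 The main theorem

We consider queries with values in $[0,R]^m$ and sensitivity at most $1$, meaning that $d(f(D_1),f(D_2))\le1$ when $D_1\sim D_2$. Let $\mathrm{Err}(m,R,\epsilon)$ be the least $r$ such that each of these queries has a robustly $\epsilon$-private mechanism of error at most $r$. Unless they are called absolute, constants may depend on $m$ and $\delta$.

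**Theorem 3.1.** For every $\epsilon>0$, $\mathrm{Err}(m,R,\epsilon)$ is bounded as $R\to\infty$ if and only if $m<\alpha$. Moreover, the following hold for $\epsilon\le1$ and $R\ge\epsilon^{-\lambda}$.

1. If $m<\alpha$, then $\mathrm{Err}(m,R,\epsilon)=\Theta(\epsilon^{-\lambda})$. For $m\le\alpha-1$, it is at most $Cm^3\delta^{-1}\epsilon^{-\lambda}$ with $C$ absolute.
2. If $m<\alpha$, this error is achieved with tail $O((\epsilon^\lambda h)^{m-\alpha})$, uniformly in $R$. For fixed $\epsilon$, no tail bound $o(h^{m-\alpha})$ can be achieved uniformly in $R$.
3. If $m>\alpha$, then
$$cR\,(\epsilon^\lambda R)^{-\lambda\alpha/m}\le\mathrm{Err}(m,R,\epsilon)\le CR\,(\epsilon^\lambda R)^{-\alpha/m}.$$

The lower bounds hold already for histograms.

## 4 Privacy loss due to the generator

### 4.1 Two test generators

We will observe a mechanism through two fixed generators with independent draws.

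**Theorem 4.1.** There are probability measures $\mu,\nu$ on $[0,1]$, whose powers are laws of admissible generators, such that for every $q$ and every Borel set $A\subseteq[0,1]^q$,
$$\mu(A)\le|A^+|^\lambda,\tag{3}$$
$$|A^-|^\lambda\le\mu(A)^\kappa,\tag{4}$$
$$|A^-|^\lambda\le\mu(A)\,\nu(A)^{1/\alpha}.\tag{5}$$

The proof is in the appendix. For the measures constructed there, all three inequalities are equalities when $A=[0,t+\delta]^k\times[0,1]^{q-k}$. The mechanism of Section 6 is built from these sets.

### 4.2 Consistent sampling is necessary

Let $\mathcal K$ be robustly $\epsilon$-private. Fix $D_1\sim D_2$ and a set $S$ of outputs, and put
$$A=\{u:\mathcal K(D_1,u)\in S\},\quad B=\{u:\mathcal K(D_2,u)\in S\},\quad X=A\setminus B,\quad Y=B\setminus A.$$

**Lemma 4.2.** We have $|X^+|+|Y^+|\le\Lambda(|A^-|+|B^-|)$, where
$$\Lambda=\frac{e^\epsilon-1}{1-(1+e^{-\epsilon})^{1/\lambda-1}}.$$

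**Proof.** Among $X$, $B^c$ and $A$, in this order, take the first set at distance less than $\delta$ from $u$. Let $n_0(u)$ be a point of that set at distance less than $\delta$ from $u$. If there is no such set, let $n_0(u)=u$. Choosing the points from countable dense subsets makes $n_0$ measurable.

Up to null sets, the value of $1_A-e^\epsilon1_B$ at $n_0(u)$ is $1$ on $X^+$, $1-e^\epsilon$ on $B^-\setminus Y^-$, $-e^\epsilon$ on $Y^-$, and $0$ elsewhere. By privacy its mean is nonpositive, so
$$|X^+|-|Y^-|\le(e^\epsilon-1)|B^-|.$$
Adding the symmetric inequality gives
$$(|X^+|-|X^-|)+(|Y^+|-|Y^-|)\le(e^\epsilon-1)(|A^-|+|B^-|).$$

Privacy for the exact generator gives $|X|\le e^\epsilon|B|\le e^\epsilon(1-|X|)$, so $|X^-|\le(1+e^{-\epsilon})^{-1}$. By (2) and (3), $|X^-|^{1/\lambda}\le|X^+|$. Therefore $|X^-|\le(1+e^{-\epsilon})^{1/\lambda-1}|X^+|$. The same holds for $Y$, and the lemma follows. ∎

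### 4.3 From $\ell_\infty$ to $\ell_\alpha$

Write $p(D,S)$ and $\pi(D,S)$ for the probability that $\mathcal K(D,\cdot)\in S$ under $\mu$ and under $\nu$, respectively. Let $\Gamma=e^{\kappa\epsilon}(2\Lambda)^\lambda$. For $\epsilon\le1$ we have $\Gamma=O(\epsilon^\lambda)$.

**Theorem 4.3.** Let $p_i=p(D_i,S)$ and $\pi_i=\pi(D_i,S)$. Either $p_1=p_2=0$, or both are positive and
$$|p_1^{-\beta}-p_2^{-\beta}|\le\beta\Gamma,\tag{6}$$
$$|\ln p_1-\ln p_2|\le\Gamma(\pi_1+\pi_2)^{1/\alpha}.\tag{7}$$

**Proof.** Privacy under $\mu$ gives $\max p_i\le e^\epsilon\min p_i$. By (3) and Lemma 4.2,
$$|p_1-p_2|\le\max(\mu(X),\mu(Y))\le(2\Lambda)^\lambda\max(|A^-|,|B^-|)^\lambda.$$
By (4), the right side is at most $\Gamma(\min p_i)^\kappa$. By (5), it is at most $\Gamma(\min p_i)(\pi_1+\pi_2)^{1/\alpha}$. The mean value theorem gives both claims. ∎

In particular, for disjoint sets $S_j$ of positive probability under $\mu$,
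$$\sum_j\Big|\ln\frac{p(D_1,S_j)}{p(D_2,S_j)}\Big|^\alpha\le2\Gamma^\alpha.$$
Ordinary differential privacy bounds each term of this sum. Robust privacy bounds the whole sum, independently of the number of draws and of outputs.

## 5 Application to histograms

Let the databases contain at most $R$ records of each of $m$ types. We identify a database with its histogram $x\in\mathbb Z^m\cap[0,R]^m$, and take $f(x)=x$. Adjacent databases differ by one in a single coordinate.

Suppose that $\mathcal K$ is robustly $\epsilon$-private with error at most $r$, and put $a=2r+1$. The closed balls $S_z$ of radius $r$ around the databases $z\in a\mathbb Z^m$ are disjoint, and $p(z,S_z)\ge1/2$. By privacy, every $p(x,S_z)$ is positive.

### 5.1 The size of the error

Let $(n-1)a\le R$. One of the $n^m$ points $z\in\{0,a,\dots,(n-1)a\}^m$ has $p(0,S_z)\le n^{-m}$. Summing (6) along a shortest path from $0$ to $z$ gives
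$$n^{m\beta}\le2^\beta+\beta\Gamma m(n-1)a.$$

Assume $\epsilon\le1$ and $R\ge\epsilon^{-\lambda}$. If $2a\le R$, the choice $n=3$ gives $a=\Omega(\epsilon^{-\lambda})$. If $2a>R$, this bound is immediate. The choice $n=\lfloor R/a\rfloor+1$ gives $(R/a)^{m\beta}=O(\epsilon^\lambda R)$. Since $a\le3r$ and $1/\beta=\lambda\alpha$, these are the lower bounds in parts 1 and 3 of Theorem 3.1.

### 5.2 The critical dimension and the tail

**Theorem 5.1.** Fix $\epsilon>0$ and $r$. Suppose that, for arbitrarily large $R$, the histogram has a robustly $\epsilon$-private mechanism of error at most $r$. Then $m<\alpha$. If $\tau(h)$ bounds the tails of all these mechanisms, then $\limsup_{h\to\infty}h^{\alpha-m}\tau(h)>0$.

**Proof.** Fix an integer $J$, let $n=2^{J+2}$, and take such a mechanism with $R\ge n(a+1)$. Let $z$ be uniform on $\{0,a,\dots,(n-1)a\}^m$. For $v\in\{0,\dots,n-1\}^m$, define
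$$\psi(v)=\mathbb E_z\ln\frac1{p(z+v,S_z)},\qquad\bar p(v)=\mathbb E_z\,p(z+v,S_z),\qquad\bar\pi(v)=\mathbb E_z\,\pi(z+v,S_z).$$
Put $N=(a+1)^m$. The point $x=z+v$ takes at most $Nn^m$ values. Grouping the terms by $x$, and using that the $S_z$ are disjoint, we get for every $h>r$
$$\sum_v\bar p(v)\le N,\qquad\sum_v\bar\pi(v)\le N,\qquad\sum_{\|v\|\ge h}\bar\pi(v)\le N\tau(h-r).\tag{8}$$
For adjacent $v,v'$, (7) and Jensen's inequality give
$$|\psi(v)-\psi(v')|\le\Gamma\big(\bar\pi(v)^{1/\alpha}+\bar\pi(v')^{1/\alpha}\big).\tag{9}$$

Let $\psi_j$ be the mean of $\psi$ over $B_j=\{2^j,\dots,2^{j+1}-1\}^m$. Privacy gives $\psi_0\le\ln2+m\epsilon$. Jensen's inequality and (8) give $\psi_{J+1}\ge(J+1)m\ln2-\ln N$.

For $j\le J$, let $Q_j=\{2^j,\dots,2^{j+2}-1\}^m$ and $\Pi_j=\sum_{v\in Q_j}\bar\pi(v)$. Choose independent uniform points of $B_j$ and $B_{j+1}$, and join them by increasing one coordinate after another. The path stays in $Q_j$. Each of its $m$ segments contains a given point with probability at most $2^{-j(m-1)}$. By (9) and Hölder's inequality,
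$$\psi_{j+1}-\psi_j\le2\Gamma m\,2^{-j(m-1)}\sum_{v\in Q_j}\bar\pi(v)^{1/\alpha}\le2\Gamma m3^m\big(2^{j(\alpha-m)}\Pi_j\big)^{1/\alpha}.$$
Summing over $j$, we find $c,C>0$, independent of $J$, such that
$$\sum_{j=0}^J\big(2^{j(\alpha-m)}\Pi_j\big)^{1/\alpha}\ge cJ-C.\tag{10}$$

Each $v$ lies in at most two of the $Q_j$, so $\sum_j\Pi_j\le2N$. If $m\ge\alpha$, the left side of (10) is therefore at most $(2N)^{1/\alpha}(J+1)^{1-1/\alpha}$. This is a contradiction for large $J$.

If $\tau(h)=o(h^{m-\alpha})$, then by (8) the terms of (10) tend to zero as $j\to\infty$, uniformly in $J$. Their sum is $o(J)$, which is again a contradiction. ∎

## 6 A mechanism that reaches the critical dimension

Our mechanism adds no noise. It rounds the true answer using tiles that have been enlarged at random. In this section $\epsilon\le1$, which also covers larger $\epsilon$.

### 6.1 Rounding with random margins

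The *tiles* are the cubes of Theorem 2.1 that meet $[0,R]^m$. Their side $G$ is chosen in Section 6.2. Put
$$L=\big(8m(24m)^\kappa/\epsilon\big)^\lambda,\qquad b=s^{-1/\alpha},\qquad W=3\alpha L.$$
Let $w_k$ be the power of two in $[Lb^k,2Lb^k)$, and let $c_k=w_0+\dots+w_{k-1}$, with $c_0=0$. Since $b-1\ge0.9/\alpha$ and $b\le1.01$, we have $c_{k+1}\le Wb^k$.

Let $k_0$ be the least integer with $(m+1)s^{k_0}\le1/4$. Then $k_0\ge2$ and $s^{k_0}\ge1/(24m)$. Finally, choose $k_{\max}$ with $c_{k_{\max}-k_0}>R$.

**Mechanism 1.** Each tile $T$ has its own $k_{\max}$ *level draws* and its own $\log_2w_{k_{\max}}$ *bit draws*.

1. The *level* $k$ of $T$ is the length of its initial run of level draws that are at most $t+\delta$.
2. Its first $\log_2w_k$ bit draws, each compared with $1/2$, spell an integer $i\in[0,w_k)$. The *margin* of $T$ is $c_k+i$.
3. A tile *claims* a point $x$ if $d(x,T)$ is at most its margin. Among the tiles that claim $f(D)$, take one of highest level, breaking ties by a fixed order, and return its center.

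The tile containing $f(D)$ always claims it, so the output is defined. The draws are only compared with constants, so no arithmetic error is added to them.

Call a tile *near* $x$ if $d(x,T)<G/(2m)$, and *far* from $x$ otherwise. At most $m+1$ tiles are near $x$.

**Condition 1.** We have $G\ge4m$, and for every $x\in[0,R]^m$,
$$\sum_{T\text{ far from }x}\big(2W/d(x,T)\big)^\alpha\le\tfrac14.$$

**Theorem 6.1.** Under Condition 1, Mechanism 1 is robustly $\epsilon$-private. On the true answer $x$, it selects a far tile $T$ with probability at most $(2W/d(x,T))^\alpha$. In particular, its error is at most $\lceil G\rceil$.

**Proof.** Fix an admissible generator and true answers $x,x'$ with $d(x,x')\le1$. We call the coordinates of $U$ the *exact* draws. They are independent. Define $k(T)$ by
$$c_{k(T)}\le\max(0,d(x,T)-1)<c_{k(T)+1}.$$
A tile claims neither point if its level is below $k(T)$. It claims both if its level is at least $k(T)+2$.

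To reach level $k$, a tile needs its first $k$ exact level draws to be at most $s$, which has probability $s^k$. A far tile has $d(x,T)\ge2$, so
$$s^{k(T)}=b^{-\alpha k(T)}\le(W/c_{k(T)+1})^\alpha\le(2W/d(x,T))^\alpha.\tag{11}$$
The center of a near tile is within $G$ of $x$, so this proves the claims on accuracy.

For privacy, fix a tile $T$ and put $k=k(T)$. Let $A$ and $B$ be the events that $T$ is selected on $x$ and on $x'$.

*A lower bound for $B$.* The event $B$ occurs if the following all hold:

- the first $k+k_0$ exact level draws of $T$ are at most $t$;
- every other near tile has a value above $s$ among its first $k_0$ exact level draws;
- every other far tile $T'$ has a value above $s$ among its first $k(T')$ exact level draws.

Each of the last two requirements fails with probability at most $1/4$. Together they are independent of the first. Using $t=s^\kappa$, we get
$$P[B]\ge\tfrac12t^{k+k_0}\ge\frac{t^k}{2(24m)^\kappa}.$$

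*An upper bound for $A\setminus B$.* On this event, $T$ has level at least $k$. Moreover, some tile $T'$ of level at least $k$, possibly $T$ itself, claims exactly one of $x$ and $x'$.

The margin of $T'$ then lies in the half-open interval between $d(x,T')$ and $d(x',T')$, which contains at most one integer. So, given $T'$, its level $j\ge\max(k,k(T'))$ and its $\log_2w_j$ bits are determined. The exact draws of $T'$ allow this with probability at most
$$s^j(\tfrac12+\delta)^{\log_2w_j}=s^jw_j^{-1/\lambda}\le L^{-1/\lambda}s^js^{\beta j}.$$
For $T'=T$, this is at most $L^{-1/\lambda}t^k$. For $T'\ne T$, the level of $T$ contributes an independent factor $s^k$, and the product is at most $L^{-1/\lambda}s^{k(T')}t^k$. Summing over $T'$ with (11) gives
$$P[A\setminus B]\le\big(1+(m+1)+\tfrac14\big)L^{-1/\lambda}t^k\le4mL^{-1/\lambda}t^k\le\epsilon P[B].$$
Hence $P[A]\le e^\epsilon P[B]$ for every output. ∎

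### 6.2 Choosing the side of the tiles

The tiles within distance $y$ of $x$ lie in a cube of side $2y+2G$. For $y\ge G/(2m)$, there are therefore at most $(6my/G)^m$ of them.

**Below the critical dimension.** If $m<\alpha$ and $h\ge G/(2m)$, then
$$\sum_{d(x,T)\ge h}\Big(\frac{2W}{d(x,T)}\Big)^\alpha\le\int_h^\infty\Big(\frac{6my}G\Big)^m\frac{\alpha(2W)^\alpha}{y^{\alpha+1}}\,dy=\frac\alpha{\alpha-m}\Big(\frac{6mh}G\Big)^m\Big(\frac{2W}h\Big)^\alpha.\tag{12}$$
Take $G=24mW(\alpha/(\alpha-m))^{1/\alpha}$. At $h=G/(2m)$, the bound is $3^m6^{-\alpha}\le1/4$, so Condition 1 holds.

Both $G$ and $W$ are $\Theta(\epsilon^{-\lambda})$ and do not depend on $R$. An output at distance at least $h\ge G$ from $x$ comes from a tile at distance at least $h/2$. So (12) gives the tail $O((\epsilon^\lambda h)^{m-\alpha})$.

If $m\le\alpha-1$, then $G\le48mW$. Since $m\le1/\delta$, we also have $L\le Cm^2\epsilon^{-\lambda}$ with $C$ absolute. This gives the explicit bound in part 1.

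**Above the critical dimension.** Every tile is within distance $R$ of $x$. For $m>\alpha$, take the same integral from $0$, with $\min(y,R)$ in the count of tiles. It bounds the sum in Condition 1 by
$$\frac m{m-\alpha}\Big(\frac{6mR}G\Big)^m\Big(\frac{2W}R\Big)^\alpha.$$
For $R\ge\epsilon^{-\lambda}$, the condition thus holds with $G=CR(\epsilon^\lambda R)^{-\alpha/m}$ and $C$ large enough. Together with Section 5, this proves Theorem 3.1.

**Remark 1.** The critical dimension is specific to pure privacy. Give every tile level $0$, let $L\ge1$ be arbitrary, and take $G>2m(w_0+1)$. Only near tiles can then claim $x$ or $x'$, and the two outputs differ with probability at most $(m+1)L^{-1/\lambda}$. So approximate differential privacy [7] allows an error independent of $R$ in every dimension.

## 7 Conclusion and future work

In the model of [11], additional draws remove the restriction on the range exactly when the dimension is below $\alpha(\delta)$. Even then they do not restore the exact semantics: the error is of order $\epsilon^{-\lambda}$ rather than $\epsilon^{-1}$, and its tail is polynomial.

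Three questions remain open.

- Mechanism 1 draws values for every tile, so it is not efficient. We do not know the least number of draws that achieves its guarantees.
- Above the threshold, our two exponents of $R$ differ, by less than $0.54/m$. For the integer $m\in[\alpha,\lambda\alpha]$, if there is one, we have shown that the error is unbounded but have given no polynomial lower bound.
- The proof of Theorem 4.1 uses that $\delta$ is small. We have not determined the threshold for a large bias.

## Appendix A. Proof of Theorem 4.1

### A.1 The measures

Both measures are symmetric about $1/2$.

- The measure $\mu$ has distribution function $F(u)=(u+\delta)^\lambda$ on $[0,1/2]$. It has atoms of mass $\delta^\lambda$ at $0$ and $1$. Its density increases on $(0,1/2]$ from $\lambda\delta^{\lambda-1}$ to $\theta=\lambda/(1+2\delta)$.
- The measure $\nu$ has atoms of mass $\delta$ at $0$ and $1$. Its density is $1-25\delta$ on $M=[0.46,0.54]$ and $1$ elsewhere.

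Both distribution functions are within $\delta$ of the identity. For $\mu$, this follows from $0\le z-z^\lambda\le(\lambda-1)/e<2\delta$ on $[0,1]$. The quantile functions are then also within $\delta$ of the identity. Applying them to each coordinate of $U$ gives admissible generators.

Put $\sigma=\kappa/\lambda$, $\sigma'=1/(\lambda(1-\beta))$ and $\eta=\delta/1000$. Let $\omega=1-26\delta$ on $M'=[0.45,0.55]$, and $\omega=1$ elsewhere. Section 2.2 gives
$$1+2.5\delta\le\sigma<\sigma'\le1+2.56\delta,\qquad\frac1\sigma-\frac1{\sigma'}\le30\delta^2,\qquad\omega^{-\beta}\le1+\eta.$$

Define an increasing function $\Phi$ by $\Phi(\ell)=(\ell+2\delta)^\lambda$ on $[0,\frac12-\delta]$ and $\Phi(\ell)=1-(1-\ell)^\lambda$ on $[\frac12-\delta,1]$. Thus $\Phi(\ell)=F(\ell+\delta)$ when $\ell+\delta<1$.

**Lemma A.1.** We have

- (a) $\Phi(\ell)\ge\ell^{1-2.8\delta}$ on $[\frac12-\delta,1]$;
- (b) $\Phi(\ell)\ge\ell^{1/\sigma}$ on $[0,1]$;
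- (c) $\Phi(\ell)\ge(1+\eta)\ell^{1/\sigma}$ on $[0.41,0.75]$.

**Proof.** (a) Let $z=1-\ell>0$. The function $\varphi(z)-\varphi(1-z)$ is concave on $[0,1/2]$ and vanishes at both ends. On $[1/2,1/2+\delta]$, both of its terms are within $\delta$ of $\varphi(1/2)$. Hence $\varphi(z)\ge0.999\varphi(\ell)$.

Since also $\varphi(\ell)\le z$, the number $v=0.999\varphi(\ell)/z$ is at most $\min(1,\ln(1/z))$. Therefore
$$\Phi(\ell)-\ell=z-z^\lambda\ge z\big(1-e^{-(\lambda-1)v}\big)\ge2.87\,\delta\,\varphi(\ell),$$
while $\ell^{1-2.8\delta}-\ell\le2.81\,\delta\,\varphi(\ell)$.

(b) Use (1) for $\ell\le\frac12-\delta$, and (a) otherwise.

(c) For $\ell\ge\frac12-\delta$, part (a) gives $\Phi(\ell)/\ell^{1/\sigma}\ge(4/3)^{0.24\delta}\ge1+\eta$. For $0.41\le\ell\le\frac12-\delta$, we have $\varphi(\ell)\le\varphi(0.41)<0.3656$, so
$$\ln\frac{\Phi(\ell)}{\ell^{1/\sigma}}=\lambda\Big[\ln\Big(1+\frac{2\delta}\ell\Big)-\frac\beta\kappa\ln\frac1\ell\Big]\ge\frac\delta\ell\,(1.999-5.437\cdot0.3656)>\eta.\qquad∎$$

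### A.2 Subsets of the interval

**Lemma A.2.** Let $H\subseteq[0,1]$ be compact, and let $h=|H|$. Then

- (a) $\mu(H)\le|H^+|^\lambda$;
- (b) $\nu(H^+)\ge(\int_H\omega)^{1/\kappa}$;
- (c) $\mu(H^+)\ge h^{1/\sigma}$ and $(1+\eta)\mu(H^+)\ge h^{1/\sigma'}$;
- (d) $\mu(H^+)\ge h^{1/\sigma'}$ if $h\ge1/2$;
- (e) $\mu(H^+)\ge(\int_H\omega^{-\beta})^{1/\sigma}$ if $h\le3/4$.

**Proof.** We may assume that $H\ne\emptyset$. The set $H^+$ is a finite union of disjoint closed intervals $I$. Given such a component, let $J$ be $I$ shortened by $\delta$ at each endpoint other than $0$ and $1$, and let $\ell=|J|$. Then $H\cap I\subseteq J$.

Powers with exponent above $1$ are superadditive, and those with exponent below $1$ are subadditive. So it suffices to prove (a), (b), (e) and the first half of (c) on each component.

(a) The case $I=[0,1]$ is trivial. If $I$ contains exactly one of $0$ and $1$, we need $F(\ell)\le(\ell+\delta)^\lambda$. This is an equality for $\ell\le1/2$. For $\ell>1/2$, it follows from $(\ell+\delta)^\lambda+(1-\ell+\delta)^\lambda\ge1$, which holds by convexity.

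If $I$ contains neither $0$ nor $1$, use the tangent to $z^\lambda$ at $1/2+\delta$. Since $\theta(1-2\delta)\le1$, it gives
$$|I|^\lambda\ge\tfrac12+\theta(\ell+\delta-\tfrac12)\ge\theta\ell\ge\mu(J).$$

(b) The case $I=[0,1]$ is again trivial. Otherwise $\nu(I)=\ell+2\delta-25\delta|I\cap M|$. Extend $J$ by $\delta$ on both sides in $\mathbb R$, and contract this interval affinely onto $J$. No point moves by more than $\delta$, so $I\cap M$ is mapped into $J\cap M'$. Hence $|J\cap M'|\ge\ell|I\cap M|/(\ell+2\delta)$. By (1) and Bernoulli's inequality,
$$\nu(I)^\kappa\ge\ell\Big(1-\frac{25\kappa\delta|I\cap M|}{\ell+2\delta}\Big)\ge\ell-26\delta|J\cap M'|=\int_J\omega.$$

(c) We claim that $\mu(I)\ge\Phi(\ell)$. There is equality if $I$ contains $0$ or $1$. Otherwise, since the density is symmetric, unimodal and at least $\lambda\delta^{\lambda-1}$,
$$\mu(I)\ge F(\ell+2\delta)-\delta^\lambda\ge F(\ell+\delta).$$
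Lemma A.1(b) now gives the first inequality.

For $h>\delta$, the second follows from $h^{1/\sigma'-1/\sigma}\le e^{30\delta^2\ln(1/\delta)}\le1+\eta$. For $h\le\delta$, use $\mu(H^+)\ge(2\delta)^\lambda\ge\delta^{1/\sigma'}$.

(d) Every compact $H'\subseteq(H^+)^c$ satisfies $H'^+\cap H=\emptyset$. So (a) and inner regularity give $\mu(H^+)\ge1-(1-h)^\lambda$. Now apply Lemma A.1(a).

(e) If $J$ misses $M'$, then $\omega=1$ on $J$, and the bound $\mu(I)\ge\ell^{1/\sigma}$ suffices. Otherwise it is enough to show that $\mu(I)\ge(1+\eta)|H\cap I|^{1/\sigma}$.

For $\ell\ge0.41$, this follows from Lemma A.1(c) at $\min(\ell,3/4)$. For $\ell<0.41$, we have $I\subseteq[0.03,0.97]$ and $|I|=\ell+2\delta\le0.42$. By unimodality and (1),
$$\mu(I)\ge\int_0^{|I|}\lambda(u+0.03)^{\lambda-1}du\ge\Big(\frac{15}{14}\Big)^{\lambda-1}|I|^\lambda\ge(1+\eta)\ell^{1/\sigma}.\qquad∎$$

### A.3 Functions on the interval

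Let $f,g\ge0$ be bounded and upper semicontinuous on $[0,1]$. Put $f^+(u)=\max\{f(v):|v-u|\le\delta\}$, so that $\{f^+\ge z\}=\{f\ge z\}^+$. Integrals and norms refer to Lebesgue measure unless another measure is shown.

**Lemma A.3.** We have $\|f\|_{L^\lambda(\mu)}\le\int f^+$ and $\|g\|_\sigma\le\int g^+d\mu$. Moreover,
$$\int f^\beta g^{1/\lambda}\le\Big(\int f^+d\nu\Big)^\beta\Big(\int g^+d\mu\Big)^{1/\lambda}.\tag{13}$$

**Proof.** Write each function as the integral of the indicators of its level sets, and apply Minkowski's inequality. Lemma A.2(a) and (c) give the first two claims. Lemma A.2(b) gives $\|f\|_{L^\kappa(\omega)}\le\int f^+d\nu$. Since $\nu$ is admissible, we also have $\|f\|_1\le\int f^+d\nu$.

Let $N_0$ be the norm of $L^{\sigma'}$ and $N_1$ the norm of $L^\sigma(\omega^{-\beta})$. Then $N_1\le(1+\eta)N_0$. Two applications of Hölder's inequality give
$$\int f^\beta g^{1/\lambda}\le\|f\|_1^\beta N_0(g)^{1/\lambda}\qquad\text{and}\qquad\int f^\beta g^{1/\lambda}\le\|f\|_{L^\kappa(\omega)}^\beta N_1(g)^{1/\lambda}.$$
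It remains to show that at least one of $N_0(g)$ and $N_1(g)$ is at most $\int g^+d\mu$.

Let $H_z=\{g\ge z\}$. Divide the levels $z>0$ into three sets: $Z_0$, where $|H_z|>3/4$; $Z_1$, where $|H_z|<1/2$; and $Z_2$, the rest. Put
$$g_i=\int_{Z_i}1_{H_z}\,dz,\qquad a_i=\int_{Z_i}\mu(H_z^+)\,dz.$$
Then $g=g_0+g_1+g_2$ and $\int g^+d\mu=a_0+a_1+a_2$. Lemma A.2(c)–(e) and Minkowski's inequality give, for $i=0,1$,
$$N_i(g_i)\le a_i,\qquad N_i(g_2)\le a_2,\qquad N_0(g_1)\le(1+\eta)a_1.$$
If $a_0$ or $a_1$ is zero, we are done. Otherwise let $e_i=g_i/a_i$ for $i=0,1$.

On $\bigcap_{z\in Z_0}H_z$, which has measure at least $3/4$, we have $g_0=|Z_0|\ge a_0$, so $e_0\ge1$. The function $e_1$ vanishes outside $\bigcup_{z\in Z_1}H_z$, which has measure at most $1/2$. Hence $N_0(e_0-e_1)\ge\|e_0-e_1\|_1\ge1/4$. Theorem 2.2 yields
$$N_0\Big(\frac{e_0+e_1}2\Big)^2\le(1+\eta)^2-\frac{2.5\,\delta}{64}\le(1+\eta)^{-2}.$$
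So both norms of $e_0+e_1$ are at most $2$.

Choose $i\in\{0,1\}$ with $a_i\ge a_{1-i}$, and write
$$g=g_2+a_{1-i}(e_0+e_1)+(a_i-a_{1-i})e_i.$$
The triangle inequality gives $N_i(g)\le a_0+a_1+a_2$, as required. ∎

### A.4 Induction on the number of draws

We show that every compact $H\subseteq[0,1]^q$ satisfies
$$\mu(H)\le|H^+|^\lambda,\qquad|H|\le\mu(H^+)^\sigma,\qquad|H|\le\nu(H^+)^\beta\mu(H^+)^{1/\lambda}.\tag{14}$$
This is trivial for $q=0$. For $q\ge1$, let $H_v$ be the section of $H$ at last coordinate $v$, and put
$$f_0(v)=|(H_v)^+|,\qquad f(v)=\nu((H_v)^+),\qquad g(v)=\mu((H_v)^+).$$
These functions are measures of the sections of a compact set, so they are upper semicontinuous. The section of $H^+$ at $u$ contains $(H_v)^+$ whenever $|u-v|\le\delta$. Hence
$$|H^+|\ge\int f_0^+,\qquad\nu(H^+)\ge\int f^+d\nu,\qquad\mu(H^+)\ge\int g^+d\mu.$$
The induction hypothesis gives
$$\mu(H)\le\int f_0^\lambda\,d\mu,\qquad|H|\le\int g^\sigma,\qquad|H|\le\int f^\beta g^{1/\lambda}.$$
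Lemma A.3 now proves (14).

The first inequality of (14), applied to the closure of $A$, gives (3). Every compact $H\subseteq A^-$ satisfies $H^+\subseteq A$. By inner regularity, the other two inequalities, raised to the power $\lambda$, give (4) and (5). ∎
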